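\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sig}[1]{\Sigma^{\mathrm{P}}_{#1}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\title{On the Complexity of Multilevel Linear Programs in Fixed Dimensions:\\ Optimism Can Be Harder than Pessimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some numbers of variables or constraints in a bilevel linear program are fixed, the \textit{pessimistic} formulation is sometimes harder than the \textit{optimistic} one, and never easier. We ask whether this ordering survives additional levels, and which levels of a hierarchy contribute to its complexity. For every number $k$ of levels and each of the $4^k$ choices of fixed dimensions, we determine the exact complexity of both formulations, with and without \textit{coupling constraints}. Each problem is either polynomially solvable or complete for a class $\Sig{r}$ of the polynomial hierarchy, and $r$ is given by a table with six rows. The bilevel ordering does not survive. Pessimism raises $r$ by at most one, whereas for every $k\ge3$ there is a class of $k$-level programs whose optimistic version is $\Sig{k-2}$-complete and whose pessimistic version is polynomially solvable. Moreover, fixing the number of \textit{constraints} of every follower gives polynomial solvability for all $k$, while fixing the number of \textit{variables} of every follower gives an $\NP$-complete problem for all $k\ge 3$. All hardness results hold when the fixed dimensions are at most two.
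\end{abstract}

\section{Introduction}

Many hard optimization problems become tractable once one of their dimensions is fixed. In a hierarchical problem, the effect depends on which dimension is fixed, on who owns it, and on how ties are resolved. Ketkov and Prokopyev~\cite{KP} completed this picture for bilevel linear programs. With a fixed number of follower \textit{constraints}, both the optimistic and the pessimistic problem are polynomially solvable. With a fixed number of follower \textit{variables}, the optimistic problem is polynomially solvable~\cite{Deng,Liu}, but the pessimistic one is $\NP$-complete. Restrictions on the leader alone do not help~\cite{SC1}. Thus, with two levels, pessimism is the harder convention whenever the two differ.

Is this a property of pessimism, or of having only two levels? We answer this question by classifying linear programs with any fixed number of levels under every choice of fixed dimensions.

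\subsection{Multilevel Linear Programs}

A \textit{$k$-level linear program} has variables $\x=(\x_1,\dots,\x_k)$. Level $1$ is the leader, and the other levels are followers. Having observed $\x_{<i}=(\x_1,\dots,\x_{i-1})$, level $i$ faces the problem
\begin{equation*}
[\textbf{MLP}]:\qquad \min_{\x_i\in\R^{n_i}_+}\Big\{\mathbf{c}_i^\top\x:\ \mathbf{A}_i\x\le\mathbf{h}_i,\ \ \x_{>i}\text{ is an optimal response of levels }i+1,\dots,k\Big\}.
\end{equation*}
All data are rational, and $\mathbf{A}_i$ has $m_i$ rows. As in~\cite{KP}, nonnegativity constraints are not counted in $m_i$. A row of $\mathbf{A}_i$ that involves $\x_{>i}$ is a \textit{coupling constraint}. In the optimistic version, each level may select among the optimal responses of the levels below it. In the pessimistic version, each level must guard against all of them. Section~\ref{sec:def} gives the precise definitions.

Without restrictions on the dimensions, the optimistic threshold problem is $\Sig{k-1}$-hard by Jeroslow~\cite{Jeroslow} (see also~\cite{Blair}) and belongs to $\Sig{k-1}$ by Sugishita and Carvalho~\cite{SC2}. The latter authors also study the effect of coupling constraints on feasibility and attainment~\cite{SC3}. The results on fixed dimensions that we know of concern two levels. Besides those above, they include the parameterized analysis of Buchheim and Duer~\cite{BD} and results for integer variables~\cite{SC4}.

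Fix $k$, an integer $d\ge2$, and two sets $N,M\subseteq\{1,\dots,k\}$. Consider all instances with
\[
n_i\le d\quad\text{for } i\notin N,\qquad m_i\le d\quad\text{for } i\notin M.
\]
That is, $N$ lists the levels that may have many variables, and $M$ lists those that may have many constraints. With the convention $\max\emptyset=0$, let
\[
p:=\max N,\qquad q:=\max M,\qquad a:=\max\{i\in N:\ i\le q\}.
\]
Our main result is Table~\ref{tab}. Its six cases are exhaustive and mutually exclusive.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}llccc@{}}
\toprule
& & No coupling constraints & \multicolumn{2}{c}{Coupling constraints allowed}\\
Case & Condition & (either version) & Optimistic & Pessimistic\\
\midrule
I & $N=\emptyset$ or $M=\emptyset$ & $0$ & $0$ & $0$\\
\midrule
II & $q\in N$ & $q-1$ & $q-1$ & $q-1$\\
III & $q=p+1$ and $p\notin M$ & $p-1$ & $p-1$ & $p-1$\\
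IV & $q=p+1$ and $p\in M$ & $p-1$ & $p-1$ & $p$\\
V & $q\ge p+2$ & $p$ & $p$ & $p$\\
VI & $q<p$ and $q\notin N$ & $a$ & $q-1$ & $a$\\
\bottomrule
\end{tabular}
\caption{Complexity of the threshold version of [\textbf{MLP}]. In Cases II--VI, both $N$ and $M$ are nonempty. An entry $0$ means polynomial-time solvability, and an entry $r\ge1$ means $\Sig{r}$-completeness. The upper bounds are Theorem~\ref{thm:member}; the lower bounds are Theorems~\ref{thm:hard1} and~\ref{thm:hard2}.}
\label{tab}
\end{table}

For $k=2$, the table recovers the classification of bilevel linear programs in~\cite{KP}. For $N=M=\{1,\dots,k\}$, it recovers the completeness theorem of~\cite{Jeroslow,SC2} and gives its pessimistic counterpart. Three further consequences are as follows.
\begin{itemize}
\item If every follower has a fixed number of constraints, then [\textbf{MLP}] is polynomially solvable for every $k$, in both versions.
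\item If every follower has a fixed number of variables, then [\textbf{MLP}] is $\NP$-complete for every $k\ge3$, in both versions and even without coupling constraints. Thus, the positive result of~\cite{Deng,Liu} fails at three levels, but further levels add no difficulty.
\item Even if each of the first $k-1$ levels only chooses one number in $[0,1]$, the problem is $\Sig{k-1}$-complete. For $k=2$, this is the theorem of~\cite{SC1}.
\end{itemize}

\subsection{Optimistic versus Pessimistic Hierarchies}

The two versions differ only in Cases IV and VI, and they do so in opposite directions. Case IV is the gap found in~\cite{KP}, and it always amounts to one level of the polynomial hierarchy. Case VI produces no gap when $k=2$, but its gap can be as large as $k-2$. For $N=\{k\}$ and $M=\{k-1\}$, the optimistic problem is $\Sig{k-2}$-complete and the pessimistic problem is polynomially solvable.

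The reason is control. An optimistic level selects among the ties of the levels below it. It can therefore take over the many variables of an indifferent subordinate and impose its own many constraints on them. A pessimistic level cannot do so. It needs only the worst case of each constraint, and these worst cases depend on a fixed number of parameters.

Our proofs build on several known ideas. The description of reaction sets by weak and strict inequalities of polynomial size, and the binary search for value functions, appear for optimistic programs in~\cite{SC2,SC3}; see also Sontag~\cite{Sontag}. Overlaying the worst cases of many coupling constraints in one arrangement is the idea behind Theorem~2 of~\cite{KP}, and Lemma~\ref{lem:pen}(c) below is a variant of the moment-curve device in their Lemma~1. Storing many bits in one real number is classical~\cite{SS} and was used for bilevel programs in~\cite{SC1}. Geometrically decreasing weights are a standard way to make an optimization problem evaluate a circuit; see, e.g.,~\cite{FGHS}. Our reductions use numbers with polynomially many bits, so, unlike~\cite{Jeroslow,KP}, we do not claim hardness in the strong sense.

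Section~\ref{sec:def} defines the two versions. Section~\ref{sec:poly} identifies three polynomially solvable classes, from which Section~\ref{sec:member} derives all upper bounds. Section~\ref{sec:hard} proves the matching lower bounds, and Section~\ref{sec:concl} lists open questions.

\textbf{Notation.} Boldface letters denote vectors and matrices. Constants hidden in $O(1)$, and degrees of polynomials, may depend on $k$ and $d$. We write $\Sig{0}=\PP$ and $\Sig{r+1}=\NP^{\Sig{r}}$. A \textit{piece} is the solution set of finitely many weak and strict rational linear inequalities. Linear programming decides in polynomial time whether a piece is empty~\cite{Schrijver}.

\section{Complexity of Multilevel Linear Programs}

\subsection{Problem Definition and Value-Function Reformulation}\label{sec:def}

For $t\in\R$, let
\[
T_i(t):=\{\x:\ \x_i\ge\mathbf{0},\ \mathbf{A}_i\x\le\mathbf{h}_i,\ \mathbf{c}_i^\top\x\le t\}.
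\]
We define the \textit{reaction set} $R_i(\x_{<i})$, a set of complete vectors extending the \textit{history} $\x_{<i}$, by backward recursion from $R_{k+1}(\x):=\{\x\}$. A decision $\x_i$ \textit{secures} the value $t$ if
\begin{align*}
&R_{i+1}(\x_{\le i})\cap T_i(t)\ne\emptyset &&\text{(optimistic version)},\\
&\emptyset\ne R_{i+1}(\x_{\le i})\subseteq T_i(t) &&\text{(pessimistic version)}.
\end{align*}
The \textit{value function} $\varphi_i(\x_{<i})$ is the least value that some $\x_i$ secures. If there is no least value, then $R_i(\x_{<i}):=\emptyset$. Otherwise, $R_i(\x_{<i})$ is the union of the sets $R_{i+1}(\x_{\le i})\cap T_i(\varphi_i(\x_{<i}))$ over all $\x_i$ that secure $\varphi_i(\x_{<i})$. The \textit{threshold problem} asks whether the leader can secure a given rational number.

The optimistic version is the usual one~\cite{SC2}. The pessimistic version applies the bilevel definition of~\cite{KP,Wiesemann} at every level. In both versions, fixing a rational history $\x_{<i}$ leaves an instance with levels $i,\dots,k$.

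Our upper bounds need no feasibility or boundedness assumptions. Our hard instances satisfy the following analogue of the standing assumption in~\cite{KP}.
\begin{itemize}
\item[\textbf{A1.}] For every $i$ and every nonnegative history $\x_{<i}$ that satisfies the noncoupling constraints of the earlier levels, the noncoupling constraints of level $i$ define a nonempty bounded subset of $\R^{n_i}_+$, and $R_i(\x_{<i})\ne\emptyset$.
\end{itemize}

Let $\Gamma_i:=\{\x:\x\in R_i(\x_{<i})\}$, let $E_i$ be the set of pairs $(\x_{\le i},t)$ such that $\x_i$ secures $t$, and let $\Phi_i$ be the graph of $\varphi_i$. Then $\Gamma_{k+1}$ is the whole space. In the optimistic and the pessimistic version, respectively,
\begin{align}
(\x_{\le i},t)\in E_i&\iff\exists\,\x_{>i}:\ \x\in\Gamma_{i+1}\cap T_i(t),\label{eq:Eo}\\
(\x_{\le i},t)\in E_i&\iff[\exists\,\x_{>i}:\ \x\in\Gamma_{i+1}]\ \wedge\ \neg[\exists\,\x_{>i}:\ \x\in\Gamma_{i+1}\setminus T_i(t)].\label{eq:Ep}
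\end{align}
In both versions,
\begin{align}
(\x_{<i},t)\in\Phi_i&\iff[\exists\,\x_i:\ (\x_{\le i},t)\in E_i]\ \wedge\ \neg[\exists\,\x_i,t':\ t'<t,\ (\x_{\le i},t')\in E_i],\label{eq:Phi}\\
\x\in\Gamma_i&\iff\exists\,t:\ (\x_{<i},t)\in\Phi_i,\ \ (\x_{\le i},t)\in E_i,\ \ \x\in\Gamma_{i+1}\cap T_i(t).\label{eq:Gamma}
\end{align}

By a \textit{formula} we mean an expression that is built in polynomial time from rational linear inequalities, Boolean connectives and blocks of real quantifiers, with the blocks nested to depth $O(1)$. Since $k$ is fixed, \eqref{eq:Eo}--\eqref{eq:Gamma} unfold into formulas. A formula, or the set it defines, is \textit{narrow} if each of its subformulas has $O(1)$ free variables. The next lemma collects standard facts about quantifier elimination; compare~\cite{Sontag,SC2}.

\begin{lemma}\label{lem:qe}
Let $S$ be defined by a formula.
\begin{itemize}
\item[(a)] If $S\ne\emptyset$, then $S$ contains a rational point of polynomial encoding length. If $S\subseteq\R$, then its boundary points are rational and have polynomial encoding length.
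\item[(b)] If the formula is narrow, then $S$ can be written as a union of pieces in polynomial time.
\item[(c)] If the formula has $O(1)$ inequalities and $O(1)$ quantified variables, then $S$ can be written in polynomial time as a union of $O(1)$ pieces with $O(1)$ inequalities each.
\item[(d)] The projection of a piece along $O(1)$ coordinates is a piece, computable in polynomial time.
\end{itemize}
\begin{proof}
Consider a piece given by conditions $\eta(\bu,\bv)\ge0$ or $\eta(\bu,\bv)>0$ on affine functions $\eta$, where $\bv\in\R^l$. By Motzkin's transposition theorem~\cite{Schrijver}, its projection along $\bv$ is described by the inequalities $\sum_\eta\mu_\eta\eta\ge0$, where $\boldsymbol\mu$ ranges over the extreme rays of the cone of nonnegative multipliers that cancel $\bv$. Such an inequality is strict if it uses a strict one. Each extreme ray is supported on at most $l+1$ functions and is given by Cramer's rule. This proves (d).

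It also shows that every finite family $H$ of affine functions yields a family $H'$ of at most $(2|H|+1)^{l+1}$ affine functions of $\bu$ with the following property: the projection of any Boolean combination of sign conditions on $H$ is a Boolean combination of sign conditions on $H'$. The encoding length of each member of $H'$ is polynomial in the number of variables and in the largest encoding length of a member of $H$.

Applying this $O(1)$ times gives (c). It also shows that $S$ is always a union of pieces whose inequalities have polynomial encoding length, which gives (a) by the usual bounds for linear systems~\cite{Schrijver}. For (b), all families have polynomial size. An arrangement of hyperplanes in dimension $O(1)$ has polynomially many relatively open cells, and they can be listed in polynomial time~\cite{EOS}. We evaluate Boolean connectives cell by cell, and existential quantifiers by projecting cells.
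\end{proof}
\end{lemma}

\subsection{Polynomial-Time Solvability}\label{sec:poly}

Call a set \textit{listed} if one can compute in polynomial time a family of pieces whose union projects onto it. The intersection of two listed sets is listed. Call a class of instances \textit{transparent} if $E_1$ and $\Gamma_2$ are listed.

For a transparent class, linear programming over the pieces solves the threshold problem. It also computes $\varphi_1$ or shows that it does not exist. By~\eqref{eq:Gamma}, the set $R_1$ is then listed, so we can decide in polynomial time whether $R_1$ meets a given piece.

We first show that a group of bottom levels with few constraints acts through a space of fixed dimension. Suppose that $1\le s<k$ and $m_{s+1},\dots,m_k=O(1)$. Let $\W=(\W_1,\dots,\W_k)$ be the matrix whose $O(1)$ rows are $\mathbf{c}_1^\top,\dots,\mathbf{c}_k^\top$ and the rows of $\mathbf{A}_{s+1},\dots,\mathbf{A}_k$. Put $\bu_j=\W_j\x_j$, $\bu(\x)=(\bu_1,\dots,\bu_k)$, and $K_j=\W_j\R^{n_j}_+$.

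\begin{lemma}\label{lem:compress}
In both versions, the following statements hold.
\begin{itemize}
\item[(a)] There is a narrow set $\hat\Gamma$, on which $\bu_j\in K_j$ for all $j>s$, such that
$\Gamma_{s+1}=\{\x:\ \x_{>s}\ge\mathbf{0},\ \bu(\x)\in\hat\Gamma\}$.
In particular, $\Gamma_{s+1}$ is listed, and $R_{s+1}(\x_{\le s})\neq\emptyset$ is a narrow condition on $\bu_{\le s}$.
\item[(b)] For every rational vector $\bg$, there is a narrow set $\Psi_\bg$ such that $(\bu_{\le s},\tau)\in\Psi_\bg$ if and only if $\bg^\top\x_{>s}\le\tau$ for all $\x\in R_{s+1}(\x_{\le s})$.
\end{itemize}
\begin{proof}
By Carath\'eodory's theorem, $K_j$ is a union of polynomially many cones with $O(1)$ generators each. Hence $K_j$ is narrow.

Define a compressed problem in which level $j>s$ chooses $\bu_j\in K_j$. Its objective and constraints are the original ones, written in terms of $\sum_j\bu_j$. Its sets $\hat\Gamma_i$, $i>s$, are narrow by \eqref{eq:Eo}--\eqref{eq:Gamma}. We claim that
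\[
\Gamma_i=\{\x:\ \x_{\ge i}\ge\mathbf{0},\ \bu(\x)\in\hat\Gamma_i\}\qquad\text{for } i>s.
\]
This is trivial for $i=k+1$. Suppose that it holds for $i+1$. Every point of $K_j$ has a nonnegative preimage, so $\bu(\cdot)$ maps $R_{i+1}(\x_{\le i})$ \textit{onto} the compressed reaction set at $\bu_{\le i}$. Therefore, in either version, $\x_i$ secures $t$ if and only if $\x_i\ge\mathbf{0}$ and $\W_i\x_i$ secures $t$ in the compressed problem. The two value functions then agree, and the claim follows for $i$. Taking $\hat\Gamma=\hat\Gamma_{s+1}$ proves (a).

For (b), write $\bg=(\bg_{s+1},\dots,\bg_k)$. The cones $K'_j=\{(\W_j\x_j,\bg_j^\top\x_j):\x_j\ge\mathbf{0}\}$ are narrow as well. By (a), we may define $\Psi_\bg$ by the following condition: $\sum_{j>s}\tau_j\le\tau$ for all $(\bu_j,\tau_j)\in K'_j$, $j>s$, such that $\bu\in\hat\Gamma$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:poly}
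Each of the following classes is transparent, and hence polynomially solvable:
\begin{itemize}
\item[(i)] $m_2,\dots,m_k$ are fixed;
\item[(ii)] $n_1,\dots,n_s$ and $m_{s+1},\dots,m_k$ are fixed for some $s\ge1$, and either $s=k$, or there are no coupling constraints, or the version is pessimistic;
\item[(iii)] $n_2,\dots,n_k$ and $m_3,\dots,m_k$ are fixed, and either the version is optimistic or the leader has a fixed number of coupling constraints.
\end{itemize}
\begin{proof}
The case $k=1$ is linear programming, so let $k\ge2$.

\smallskip
\textit{Class (i).} Apply Lemma~\ref{lem:compress} with $s=1$. Then $\Gamma_2$ is listed. In the optimistic version, so is $E_1$, by~\eqref{eq:Eo}.

For the pessimistic version, write the inequalities of $T_1(t)$ as $\bg_j^\top\x_{>1}\le b_j(\x_1,t)$, $j\in J$, with $b_j$ affine. Let $G_j$ be the set of pairs $(\bu_1,\tau)$ such that $\tau$ is the least number with $(\bu_1,\tau)\in\Psi_{\bg_j}$. This narrow set is the graph of the function $\sup\{\bg_j^\top\x_{>1}:\x\in R_2(\x_1)\}$, restricted to the points where $R_2(\x_1)\neq\emptyset$ and the supremum is finite.

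Write each $G_j$ as a union of pieces and project all these pieces to the $\bu_1$-space. The inequalities of the projections form an arrangement of polynomially many hyperplanes in dimension $O(1)$. Each cell $C$ is contained in, or disjoint from, each projection. If, for some $j$, no piece of $G_j$ has a projection containing $C$, then no $\x_1$ with $\W_1\x_1\in C$ secures any value. Otherwise, choose such a piece $C_j$ for every $j$. The part of $E_1$ with $\W_1\x_1\in C$ is then the projection of the piece
\[
\W_1\x_1\in C,\qquad(\W_1\x_1,\tau_j)\in C_j,\quad\tau_j\le b_j(\x_1,t)\quad(j\in J).
\]
Hence $E_1$ is listed.

\smallskip
\textit{Class (ii).} If $s=k$, then all the formulas \eqref{eq:Eo}--\eqref{eq:Gamma} are narrow. Let $s<k$.

Suppose first that there are no coupling constraints. For $i\le s$, the condition $\x\in T_i(t)$ depends only on the $O(1)$ variables $(\x_{\le s},\bu_{>s},t)$, because $\W$ contains all objectives. By Lemma~\ref{lem:compress}(a), the quantifiers over $\x_{>s}$ in \eqref{eq:Eo} and \eqref{eq:Ep} can be replaced by quantifiers over $\bu_{>s}$. By backward induction, $E_i$ and $\Phi_i$ are narrow, and $\Gamma_i$ is given by $\x_{>s}\ge\mathbf{0}$ and a narrow condition on $(\x_{\le s},\bu_{>s})$. Thus $E_1$ and $\Gamma_2$ are listed.

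Now suppose that the version is pessimistic. We claim that, for $i\le s+1$,
\[
\Gamma_i=\{\x\in\Gamma_{s+1}:\ \x_{\le s}\in\Omega_i\},
\]
where $\Omega_i$ is a narrow subset of $\Omega_{s+1}:=\{\x_{\le s}:R_{s+1}(\x_{\le s})\ne\emptyset\}$. The set $\Omega_{s+1}$ is narrow by Lemma~\ref{lem:compress}(a). Assume the claim for $i+1$. The condition $R_{s+1}(\x_{\le s})\subseteq T_i(t)$ is narrow in $(\x_{\le s},t)$, since it is a conjunction of one condition from Lemma~\ref{lem:compress}(b) for each inequality of $T_i(t)$. The decision $\x_i$ secures $t$ if and only if $\x_{\le i}$ has an extension $\x_{\le s}\in\Omega_{i+1}$ and every such extension satisfies this condition. So $E_i$ and $\Phi_i$ are narrow. In the pessimistic version, the requirement $\x\in T_i(t)$ in~\eqref{eq:Gamma} is implied by the others. Hence the claim holds for $i$ with
\[
\Omega_i=\{\x_{\le s}\in\Omega_{i+1}:\ \exists\,t\ \ (\x_{<i},t)\in\Phi_i,\ (\x_{\le i},t)\in E_i\}.
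\]
Again, $E_1$ and $\Gamma_2$ are listed.

\smallskip
\textit{Class (iii).} Call a set \textit{short} if it can be written in polynomial time as a union of $O(1)$ pieces. The pieces may have many inequalities. Short sets are closed under intersection and, by Lemma~\ref{lem:qe}(d), under projection along $O(1)$ coordinates. The complement of a piece is a union of polynomially many half-spaces. Therefore, every Boolean combination of $O(1)$ short sets is listed.

By Lemma~\ref{lem:qe}(c), $\Gamma_3$ is a union of $O(1)$ pieces with $O(1)$ inequalities each. We show that $E_2$ is short. This is immediate from~\eqref{eq:Eo} in the optimistic version, and it is trivial if $k=2$.

In the remaining case, fix $\x_{\le2}$ and consider the fiber of one piece of $\Gamma_3$. If the fiber is nonempty, then its closure is a polyhedron $\{\x_{\ge3}:\mathbf{B}\x_{\ge3}\le\mathbf{b}(\x_{\le2})\}$ with $\mathbf{b}$ affine. This polyhedron is pointed, since it lies in the nonnegative orthant. It has $O(1)$ basic solutions, each affine in $\x_{\le2}$, and its recession cone does not depend on $\x_{\le2}$. The signs of $O(1)$ affine functions of $\x_{\le2}$ determine which fibers are nonempty and which basic solutions are feasible. Fix these signs. As $T_2(t)$ is a closed polyhedron, it contains a nonempty fiber if and only if it contains the feasible basic solutions and their translates by the recession cone. The first requirement is a linear system in $(\x_{\le2},t)$. Given the first, the second does not depend on $(\x_{\le2},t)$ and is checked by linear programming. So each of the $O(1)$ sign patterns contributes at most one piece, and $E_2$ is short.

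It follows that
\[
S:=\{(\x,t'):\ (\x_{\le2},t')\in E_2,\ \x\in\Gamma_3\cap T_2(t')\}
\]
is short. By~\eqref{eq:Phi}, $\Phi_2$ is a difference of two short sets. By~\eqref{eq:Gamma}, $\Gamma_2$ is listed, and in the optimistic version so is $E_1$.

In the pessimistic version, let $\iota$ range over the leader's coupling constraints and the inequality $\mathbf{c}_1^\top\x\le t$. Each of the $O(1)$ sets
\[
V_\iota:=\{(\x_1,t,t'):\ \exists\,\x_{\ge2}\ \ (\x,t')\in S\text{ and }(\x,t)\text{ violates }\iota\}
\]
is short. A decision $\x_1$ secures $t$ if and only if it is nonnegative, it satisfies the leader's noncoupling constraints, and there is $t'$ with $(\x_1,t')\in\Phi_2$ and $(\x_1,t,t')\notin\bigcup_\iota V_\iota$. Thus $E_1$ is a projection of a Boolean combination of $O(1)$ short sets, and it is listed.
\end{proof}
\end{theorem}

\subsection{Membership in the Polynomial Hierarchy}\label{sec:member}

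Each level above a transparent group of levels costs at most one quantifier.

\begin{lemma}\label{lem:lift}
Let $0\le r<k$. If the instances formed by levels $r+1,\dots,k$, after a rational history is fixed, belong to a transparent class, then the threshold problem is in $\Sig{r}$.
\begin{proof}
The case $r=0$ was noted above, so let $r\ge1$. Consider two problems, whose input includes a rational history $\x_{<i}$. Problem $\mathrm{SEC}_i$ asks whether level $i$ can secure a given value. Problem $\mathrm{MEET}_i$ asks whether $R_i(\x_{<i})$ meets a given piece. By transparency, $\mathrm{MEET}_{r+1}\in\PP$.

Whether a given $\x_i$ secures $t$ can be decided with an oracle for $\mathrm{MEET}_{i+1}$. The optimistic version needs one query. The pessimistic version needs one query for nonemptiness and one for the negation of each inequality of $T_i(t)$. By Lemma~\ref{lem:qe}(a), it suffices to guess decisions of polynomial encoding length. Hence $\mathrm{SEC}_i\in\NP^{\mathrm{MEET}_{i+1}}$.

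The values that level $i$ can secure form an upward closed subset of $\R$. Its infimum, if finite, has polynomial encoding length by Lemma~\ref{lem:qe}(a). Binary search and continued fractions~\cite{Schrijver} find it with polynomially many queries to $\mathrm{SEC}_i$, and one more query tests whether it is attained. So we obtain $\varphi_i(\x_{<i})$, or learn that $R_i(\x_{<i})=\emptyset$. In the former case, $R_i(\x_{<i})$ meets a piece $C$ if and only if some $\x_i$ secures $\varphi_i(\x_{<i})$ and $R_{i+1}(\x_{\le i})$ meets $T_i(\varphi_i(\x_{<i}))\cap C$. This is again a question in $\NP^{\mathrm{MEET}_{i+1}}$.

By induction, $\mathrm{MEET}_i\in\PP^{\Sig{r+1-i}}$ for $i\le r+1$. Therefore $\mathrm{SEC}_1\in\NP^{\Sig{r-1}}=\Sig{r}$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:member}
For every entry $r$ of Table~\ref{tab}, the corresponding threshold problem is in $\Sig{r}$.
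\begin{proof}
By Lemma~\ref{lem:lift}, it suffices to check that levels $r+1,\dots,k$ fall under Theorem~\ref{thm:poly}.
\begin{itemize}
\item In Case I, class (i) applies if $M=\emptyset$, and class (ii) with $s=k$ applies if $N=\emptyset$.
\item For the entries $q-1$ in Cases II and VI, levels $q,\dots,k$ fall under class (i).
\item For the entries $p-1$ in Cases III and IV, levels $p,\dots,k$ fall under class (iii). Indeed, level $p$ has at most $d$ constraints in Case III, and in Case IV the version is optimistic or there are no coupling constraints.
\item For the entries $p$ in Cases IV and V, all of the levels $p+1,\dots,k$ have at most $d$ variables, so class (ii) applies.
\item For the entries $a$ in Case VI, levels $a+1,\dots,q$ have at most $d$ variables and the later levels have at most $d$ constraints. The version is pessimistic or there are no coupling constraints, so class (ii) applies.\qedhere
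\end{itemize}
\end{proof}
\end{theorem}

\subsection{Hardness Results}\label{sec:hard}

All reductions start from the following $\Sig{r}$-complete problem~\cite{Stockmeyer,Wrathall}.
\begin{itemize}
\item[] [\textbf{QSAT}$_r$]: Given a Boolean formula $F$ in blocks of variables $\mathbf{b}_1,\dots,\mathbf{b}_r\in\{0,1\}^\nu$, is the sentence $\exists\mathbf{b}_1\forall\mathbf{b}_2\exists\mathbf{b}_3\cdots F(\mathbf{b}_1,\dots,\mathbf{b}_r)$ true?
\end{itemize}
We first turn it into a zero-sum game in which each move is one real number. We then show how the bottom levels can evaluate the payoff of this game in each case of Table~\ref{tab}.

A \textit{network} is a list of affine functions $\ell_0,\dots,\ell_L$ of $(\y,\z)\in\R^r\times\R^L$ with integer coefficients, such that $\ell_g$ does not involve $z_g,\dots,z_L$ when $g\ge1$. For $\y\in[0,1]^r$, it defines
\[
z_g^*(\y):=\max\{0,\ell_g(\y,\z^*(\y))\}\quad(g=1,\dots,L),\qquad f(\y):=\ell_0(\y,\z^*(\y)).
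\]
Put $f_r:=f$. Let $f_{i-1}(\y_{<i})$ be the minimum of $f_i(\y_{\le i})$ over $y_i\in[0,1]$ if $i$ is odd, and the maximum if $i$ is even. All these functions are continuous.

\begin{lemma}\label{lem:game}
From an instance of {\upshape[\textbf{QSAT}$_r$]}, one can construct in polynomial time a network with $f_0=0$ if the sentence is true and $f_0=1$ otherwise.
\begin{proof}
For $y\in[0,1]$, define $\boldsymbol\beta(y)\in[0,1]^\nu$ by
\[
\tau_1=y,\qquad\beta_j=\min\{1,\max\{0,3\tau_j-1\}\},\qquad\tau_{j+1}=3\tau_j-2\beta_j.
\]
Suppose that $y=\sum_j2b_j3^{-j}$ with $\mathbf{b}\in\{0,1\}^\nu$. By induction, $\tau_j=\sum_{l\ge j}2b_l3^{j-1-l}$. This number is at most $1/3$ if $b_j=0$ and at least $2/3$ if $b_j=1$, so $\beta_j=b_j$. Hence the curve $\boldsymbol\beta$ visits every vertex of the cube.

Write $\neg F$ with negations applied only to variables. Replace $\wedge$, $\vee$ and $\neg b$ by $\min$, $\max$ and $1-b$. The resulting function $G$ is $1$-Lipschitz in the $\ell_1$-norm and equals $1-F$ at binary points. Let $\delta(\bu):=\sum_j\min\{u_j,1-u_j\}$ be the $\ell_1$-distance from $\bu\in[0,1]^\nu$ to the nearest vertex. Set
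\[
f(\y):=G(\boldsymbol\beta(y_1),\dots,\boldsymbol\beta(y_r))+\sum_{i=1}^r(-1)^{i-1}\delta(\boldsymbol\beta(y_i)).
\]
The identities $\max\{\alpha,\alpha'\}=\alpha+\max\{0,\alpha'-\alpha\}$ and $\min\{\alpha,\alpha'\}=\alpha-\max\{0,\alpha-\alpha'\}$ yield a network of polynomial encoding length for $f$.

Put $G_r:=G$. Let $G_{i-1}$ be the minimum ($i$ odd) or the maximum ($i$ even) of $G_i$ over \textit{binary} values of its last block. Each $G_i$ is $1$-Lipschitz, and $G_0$ is $0$ if the sentence is true and $1$ otherwise. For odd $i$ and any $\bu_1,\dots,\bu_{i-1}\in[0,1]^\nu$,
\[
\min_{y\in[0,1]}\big\{G_i(\bu_{<i},\boldsymbol\beta(y))+\delta(\boldsymbol\beta(y))\big\}=G_{i-1}(\bu_{<i}).
\]
Here ``$\ge$'' follows by rounding $\boldsymbol\beta(y)$ to the nearest vertex, and ``$\le$'' holds because every vertex is visited. The symmetric identity, with a maximum and $-\delta$, holds for even $i$. Backward induction gives
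\[
f_i(\y_{\le i})=G_i(\boldsymbol\beta(y_1),\dots,\boldsymbol\beta(y_i))+\sum_{j\le i}(-1)^{j-1}\delta(\boldsymbol\beta(y_j)),
\]
and so $f_0=G_0$.
\end{proof}
\end{lemma}

Fix this network. Let $\Lambda\ge1$ be an integer that bounds the sum of the absolute values of the coefficients of each $\ell_g$, including the constant term. By induction, $z_g^*(\y)\le\Lambda^g$. Hence $\z^*(\y)$ lies in
\[
Z:=\{\z\in\R^L_+:\ \mathbf{1}^\top\z\le L\Lambda^L\},
\]
a set described by a single constraint. Define the constants
\[
w_g:=(4\Lambda+1)^{-g},\qquad\rho:=(\Lambda+1)^L,\qquad K:=(\Lambda+1)L\Lambda^L,\qquad U:=8KL^2+K.
\]
On $[0,1]^r\times Z$, we measure the failure of $\z=\z^*(\y)$ in two ways:
\[
\bar\sigma(\y,\z):=\max\{0,\max_{g\ge1}(\ell_g-z_g)\},\qquad\pi(\y,\z):=\max_{g\ge1}\big|z_g-\max\{0,\ell_g\}\big|.
\]
Put $v_0:=0$, and for $g=1,\dots,L$ put $v_g:=\min\{z_g,z_g-\ell_g\}$ and $v_{L+g}:=\ell_g-z_g$. Then $|v_j|\le K$. Since $\z\ge\mathbf{0}$, we have $\pi=\max_{0\le j\le2L}v_j$. Finally, for $\xi\in[0,2L]$ and $j=0,\dots,2L$, let
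\[
\theta_j(\xi):=2K(2j\xi-j^2),\qquad\bar\kappa(\xi):=\max_j\theta_j(\xi),\qquad\bar\lambda(\y,\z,\xi):=\max_j\{\theta_j(\xi)-v_j(\y,\z)\}.
\]
Each of $\bar\sigma$, $\bar\kappa$ and $\bar\lambda$ takes values in $[0,U]$ and is a maximum of polynomially many affine functions. Thus, a condition such as $\lambda\ge\bar\lambda(\y,\z,\xi)$ is a system of linear inequalities.

\begin{lemma}\label{lem:pen}
Let $\y\in[0,1]^r$.
\begin{itemize}
\item[(a)] The point $\z^*(\y)$ is the unique minimizer of $\bw^\top\z+\bar\sigma(\y,\z)$ over $Z$.
\item[(b)] For $\z\in Z$, we have $|\ell_0(\y,\z)-f(\y)|\le(\rho-1)\pi(\y,\z)$. Moreover, $\pi(\y,\z)=0$ if and only if $\z=\z^*(\y)$.
\item[(c)] For $\z\in Z$, we have $\max_{\xi\in[0,2L]}\{\bar\kappa(\xi)-\bar\lambda(\y,\z,\xi)\}=\pi(\y,\z)$.
\end{itemize}
\begin{proof}
Let $\mathbf{e}:=\z-\z^*(\y)$.

(a) We have $z_g\ge\max\{0,\ell_g(\y,\z)\}-\bar\sigma\ge z_g^*-\Lambda\sum_{j<g}|e_j|-\bar\sigma$. So the negative part $e_g^-=\max\{0,-e_g\}$ is at most $\Lambda\sum_{j<g}|e_j|+\bar\sigma$. Since $\sum_{g>j}w_g\le w_j/(4\Lambda)$ and $\sum_gw_g\le1/4$,
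\[
\bw^\top\mathbf{e}=\sum_gw_g|e_g|-2\sum_gw_ge_g^-\ \ge\ \frac12\sum_gw_g|e_g|-\frac{\bar\sigma}{2}.
\]
Thus $\bw^\top\z+\bar\sigma(\y,\z)>\bw^\top\z^*(\y)$ whenever $\mathbf{e}\ne\mathbf{0}$, while $\bar\sigma(\y,\z^*(\y))=0$.

(b) From $|e_g|\le\pi+\Lambda\max_{j<g}|e_j|$, induction gives $|e_g|\le(\Lambda+1)^{g-1}\pi$. Both statements follow, because $\Lambda(\Lambda+1)^{L-1}\le\rho-1$.

(c) If $j$ attains the maximum in $\bar\kappa(\xi)$, then $\bar\kappa(\xi)-\bar\lambda\le v_j\le\pi$. Conversely, $\theta_l(\xi)=2K\xi^2-2K(\xi-l)^2$. At an integer $\xi=j$, this gives
\[
\bar\kappa(j)-\bar\lambda(\y,\z,j)=\min_l\{v_l+2K(j-l)^2\}=v_j,
\]
since $|v_l|\le K$ for all $l$.
\end{proof}
\end{lemma}

The reductions share two kinds of levels. An \textit{idle} level has one variable, one constraint forcing it to be zero, and a zero objective. In either version, it passes on the reaction set of the next level unchanged. Every level that is not mentioned in a construction is idle, and we omit its variable.

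An \textit{outer} level $i\le r$ chooses $y_i\in[0,1]$ and minimizes $(-1)^{i-1}\ell_0(\y,\z)$. Constant terms in objectives are harmless, since they only shift the threshold. Call level $i$ \textit{faithful} if, for all $\y_{<i}\in[0,1]^{i-1}$, the set $R_i(\y_{<i})$ is nonempty and $\ell_0=f_{i-1}(\y_{<i})$ throughout this set.

Suppose that level $i$ is outer and level $i+1$ is faithful. In either version, $y_i\in[0,1]$ secures $t$ if and only if $(-1)^{i-1}f_i(\y_{\le i})\le t$. Consequently,
\begin{equation}\label{eq:faithful}
\text{level $i$ is faithful and }\ \varphi_i=(-1)^{i-1}f_{i-1}.
\end{equation}
Once \eqref{eq:faithful} is established for $i=1$, Lemma~\ref{lem:game} shows that the leader can secure $0$ if and only if the sentence is true.

\begin{theorem}\label{thm:hard1}
Let $r\ge1$ be an entry $q-1$ or $p-1$ of Table~\ref{tab}. The corresponding threshold problem is $\Sig{r}$-hard, even when $d=2$ and Assumption {\upshape\textbf{A1}} holds.
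\begin{proof}
Levels $1,\dots,r$ are outer. The later levels share the linear program
\begin{equation}\label{eq:lp}
\min_{\z,\sigma}\big\{\bw^\top\z+\sigma:\ \z\in Z,\ \ \bar\sigma(\y,\z)\le\sigma\le U\big\},
\end{equation}
whose unique solution is $(\z^*(\y),0)$ by Lemma~\ref{lem:pen}(a).

\textit{Case II.} Here $r+1=q\in N\cap M$. Level $q$ solves~\eqref{eq:lp}.

\textit{Cases III and IV.} Here $r+1=p$ and $r+2=q$. Level $p$ chooses $\z\in Z$ and minimizes $\bw^\top\z+\sigma$. Level $q$ chooses and minimizes the single variable $\sigma$, subject to $\bar\sigma(\y,\z)\le\sigma\le U$. Its response is unique, so level $p$ solves~\eqref{eq:lp} in either version.

\textit{Case VI, optimistic version with coupling constraints.} Here $r+1=q<p$. Level $p$ chooses $\z\in Z$ and has a zero objective, so every $\z\in Z$ is an optimal response. Level $q$ chooses the single variable $\sigma$ and minimizes $\bw^\top\z+\sigma$, subject to $\sigma\le U$ and the coupling constraints $\bar\sigma(\y,\z)\le\sigma$. Being optimistic, level $q$ selects $\z$ as well, and so it solves~\eqref{eq:lp}.

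In each construction, only a level in $N$ has more than two variables, only a level in $M$ has more than two constraints, and \textbf{A1} holds. The first two constructions have no coupling constraints. In all three, $\z=\z^*(\y)$ on the nonempty set $R_{r+1}(\y)$. Hence level $r+1$ is faithful, and \eqref{eq:faithful} follows for $i=r,\dots,1$.
\end{proof}
\end{theorem}

In the remaining cases, the level that owns $\z$ also makes the last move of the game. The levels below it force it to evaluate the network correctly.

\begin{theorem}\label{thm:hard2}
Let $r\ge1$ be an entry $p$ or $a$ of Table~\ref{tab}. The corresponding threshold problem is $\Sig{r}$-hard, even when $d=2$ and Assumption {\upshape\textbf{A1}} holds.
\begin{proof}
Levels $1,\dots,r-1$ are outer. Level $r$, which belongs to $N$, chooses $(y_r,\z)\in[0,1]\times Z$. This takes two constraints. Let $\epsilon:=(-1)^{r-1}$. It suffices to establish \eqref{eq:faithful} for $i=r$.

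\textit{Case V.} Here $r+1<q$. Level $q$ chooses two variables $\kappa,\lambda$ and minimizes $\kappa+\lambda$, subject to
\[
\bar\kappa(\xi)\le\kappa\le U,\qquad\bar\lambda(\y,\z,\xi)\le\lambda\le U.
\]
Its unique response is $(\bar\kappa,\bar\lambda)$. Level $r+1$ chooses $\xi\in[0,2L]$ and minimizes $\lambda-\kappa$. By Lemma~\ref{lem:pen}(c), the set $R_{r+1}(\y,\z)$ is nonempty, and $\kappa-\lambda=\pi(\y,\z)$ throughout it.

Level $r$ minimizes $\epsilon\ell_0+\rho(\kappa-\lambda)$. In either version, the least value secured by $(y_r,\z)$ is
\[
\epsilon\ell_0(\y,\z)+\rho\,\pi(\y,\z)\ \ge\ \epsilon f(\y)+\pi(\y,\z),
\]
where the inequality is Lemma~\ref{lem:pen}(b). The left-hand side equals $\epsilon f(\y)$ at $\z=\z^*(\y)$. Hence the optimal decisions are exactly those in which $\z=\z^*(\y)$ and $y_r$ minimizes $\epsilon f(\y)$. This gives \eqref{eq:faithful} for $i=r$.

\textit{Case VI.} Here $r=a<q<p$. Level $p$ has variables $\mu_0,\dots,\mu_{4L}\ge0$ and two constraints. It solves
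\begin{equation}\label{eq:interp}
\min_{\boldsymbol\mu}\Big\{\kappa:=\sum_j\bar\kappa(j/2)\,\mu_j\ :\ \sum_j\mu_j\le1,\ \ \sum_j(j/2)\,\mu_j\ge\xi\Big\}.
\end{equation}
The function $\bar\kappa$ is convex and nondecreasing on $[0,2L]$, and $\bar\kappa(0)=0$. So every feasible $\boldsymbol\mu$ has $\kappa\ge\bar\kappa(\xi)$. The breakpoints of $\bar\kappa$ are half-integers, so interpolating between the two grid points adjacent to $\xi$ attains this bound. Thus $\kappa=\bar\kappa(\xi)$ for every optimal solution of~\eqref{eq:interp}.

Level $q$ chooses two variables $\xi,\lambda$ and minimizes $\lambda-\kappa$, subject to
\begin{equation}\label{eq:region}
0\le\xi\le2L,\qquad\bar\lambda(\y,\z,\xi)\le\lambda\le U.
\end{equation}
By Lemma~\ref{lem:pen}(c), its reaction set is nonempty, and $\kappa-\lambda=\pi(\y,\z)$ throughout it. We give level $r$ the same objective as in Case V and conclude in the same way.

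\textit{Case IV, pessimistic version with coupling constraints.} Here $r\in M$ and $q=r+1$. Level $q$ chooses $(\xi,\lambda)$ subject to~\eqref{eq:region} and has a zero objective. Level $r$ minimizes $\epsilon\ell_0$, subject to the coupling constraints $\theta_j(\xi)\le\lambda$ for $j=0,\dots,2L$. By Lemma~\ref{lem:pen}(c), these hold at every point of~\eqref{eq:region} if and only if $\pi(\y,\z)=0$, that is, $\z=\z^*(\y)$. So level $r$ minimizes $\epsilon f(\y)$ over $y_r$, and \eqref{eq:faithful} holds for $i=r$.

In each construction, only levels in $N$ have more than two variables, only levels in $M$ have more than two constraints, and \textbf{A1} holds. Only the last construction has coupling constraints.
\end{proof}
\end{theorem}

Theorems~\ref{thm:member}--\ref{thm:hard2} establish every entry of Table~\ref{tab}. Comparing its last two columns answers the question posed in the introduction.

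\begin{corollary}
Allow coupling constraints, and let $r_{\mathrm{o}}$ and $r_{\mathrm{p}}$ be the entries of Table~\ref{tab} for the optimistic and the pessimistic version. For $k\ge2$, the values taken by $r_{\mathrm{o}}-r_{\mathrm{p}}$ are exactly $-1,0,1,\dots,k-2$. In particular, for $k\ge3$, $N=\{k\}$ and $M=\{k-1\}$, the optimistic problem is $\Sig{k-2}$-complete and the pessimistic problem is polynomially solvable.
\begin{proof}
The difference is $-1$ in Case IV, which occurs for $N=\{1\}$ and $M=\{1,2\}$. In Case VI, it is $q-1-a$, which lies between $0$ and $k-2$ because $0\le a<q<k$. In all other cases, it is $0$. The choice $N=\{k\}$ and $M=\{q\}$, with $1\le q<k$, gives $r_{\mathrm{o}}=q-1$ and $r_{\mathrm{p}}=0$.
\end{proof}
\end{corollary}

Unless $\PP=\NP$, the table does not extend to $d=1$. Indeed, let $k=2$ and $n_2=1$. We can enumerate the two follower constraints that give the tightest lower and upper bounds on $\x_2$. Their tightness, and any follower constraints not involving $\x_2$, become linear constraints of the leader. This leaves $m_2\le2$, so Theorem~\ref{thm:poly}(i) solves the pessimistic problem in polynomial time. With two follower variables, the same problem is $\NP$-hard by Case IV.

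\section{Conclusion}\label{sec:concl}

The complexity of a multilevel linear program in fixed dimensions is governed by the positions of the last levels that have many variables and many constraints. Once these positions are known, every earlier level adds one quantifier, however small it is, and the later levels together add at most one. Pessimism is not intrinsically the harder convention. It costs at most one quantifier, whereas optimism combined with coupling constraints can cost $k-2$.

Three questions remain. First, we do not know which entries of Table~\ref{tab} stay hard when all coefficients are polynomially bounded. Second, the degrees of our polynomial running times grow with $k$ and $d$. Some dependence on $d$ is unavoidable already for two levels, under the assumptions of~\cite{BD}, but the best possible dependence on $k$ is open. Third, we have used one convention throughout the hierarchy. It would be natural to classify programs in which some levels are optimistic and others are pessimistic.

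\end{document}
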